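# MATRIX NORMS AND RAPID MIXING AT AND BEYOND THE DOBRUSHIN THRESHOLD FOR SOFT SPIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

Dyer, Goldberg and Jerrum proved that Glauber dynamics mixes rapidly when some matrix norm of the dependency matrix is less than 1. We show that the constant 1 can be exceeded for all soft spin systems of bounded degree. Suppose that every single-site conditional probability is at least $b$ and that every site interacts with at most $\Delta$ others. Then a norm of at most $1+(b/\Delta)^K$, with $K$ an absolute constant, implies that heat bath dynamics mixes in $O_{b,\Delta}(n\log n)$ random updates and in $O_{b,\Delta}(\log n)$ systematic scans. The interactions need not be pairwise. For the same systems we also cross the threshold in the weaker spectral influence condition of Leake and Oveis Gharan, by a smaller margin. With no degree bound, but assuming that any two update distributions at a site have constant overlap, we show that a norm of at most 1 gives mixing in $O(n^2\log J_n)$ site updates for both dynamics, where $J_n$ is the norm of the all 1's matrix. For random updates, this is optimal up to the logarithm.

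**1. Introduction.** A *spin system* is a probability distribution $\pi$ on the assignments of $q$ *spins* to $n$ *sites*. *Glauber dynamics* samples from $\pi$ by changing one spin at a time. The site is chosen uniformly in the *random update* dynamics, and in a fixed cyclic order in *systematic scan*. In *heat bath* dynamics, the new spin is drawn from its conditional distribution given all the other spins.

A *dependency matrix* $R$ bounds, in entry $(i,j)$, the effect of the spin at $i$ on an update at $j$. Conditions on its column sums and row sums go back to Dobrushin [8] and to the path coupling method of Bubley and Dyer [6]. Hayes [11] used its spectral norm. Dyer, Goldberg and Jerrum [9] unified these results by showing that any matrix norm will do. If $\|R\|\le\mu<1$, their bound is asymptotically
$$n(1-\mu)^{-1}\ln\big((1-\mu)^{-1}J_n/\varepsilon\big)$$
site updates for either dynamics, where $J_n$ is the norm of the all 1's matrix.

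The hypothesis has since been weakened. Blanca et al. [2] worked with the spectral radius $\lambda(R)$. Leake and Oveis Gharan [14] replaced $R$ by the *spectral influence matrix* $\Gamma$, whose entries are two-site maximal correlations. It satisfies
$$\lambda(\Gamma)\le\lambda(R)\le\|R\|.$$
Write $\gamma/n$ for the spectral gap of random update heat bath dynamics. It is now known that $\gamma\ge1-\lambda(\Gamma)$; see Leake and Li [13], Theorem 1, and the references there.

All of these criteria stop at the value 1. Mean-field models show that this is unavoidable when the degree is unbounded. Gaussian spins give $\gamma=1-\lambda(\Gamma)$ exactly, on any graph ([13], Remark 4). We show that there is no such obstruction among soft discrete systems of bounded degree. Call $\pi$ *$b$-soft* if it is positive and all its single-site conditional probabilities are at least $b$. The remaining definitions are in Section 2.

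THEOREM 1. *There is an absolute constant $K$ with the following property. Consider heat bath dynamics for a $b$-soft spin system of maximum degree at most $\Delta$, where $\Delta\ge1$. Suppose that one of the following holds:*

(i) *$\eta=(b/\Delta)^K$ and $\lambda(R)\le1+\eta$, as is the case if $\|R\|\le1+\eta$ for some matrix norm;*

(ii) *$\eta=(b/\Delta)^K$, $q=2$ and $\lambda(\Gamma)\le1+\eta$;*

(iii) *$\eta=(b/\Delta)^{K\Delta}$ and $\lambda(\Gamma)\le1+\eta$.*

*Then $\gamma\ge\eta$. Moreover, for some $C=C(b,\Delta)$, the mixing times of random update and of systematic scan, in any order, satisfy*
$$\tau_{\rm r}(\varepsilon)\le Cn\ln(n/\varepsilon),\qquad \tau_{\rm s}(\varepsilon)\le C\ln(n/\varepsilon).$$

For soft systems of bounded degree, (iii) is weaker than each of the conditions above. The margin in (i) and (ii) is polynomial in $1/\Delta$. It cannot in general be taken larger than $1/(\Delta-1)$, by Example 1.

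When the degree is unbounded, $O(n\log n)$ mixing can fail at the threshold. Nevertheless, polynomial bounds persist there.

THEOREM 2. *Every $b$-soft spin system satisfies*
$$\gamma\ \ge\ \frac{1-\lambda(\Gamma)}2+\frac{b^2}{4n}.$$

Our last result allows all the update rules of [9], and allows hard constraints. Say that the updates have *overlap* $\delta>0$ if any two update distributions at the same site are within total variation distance $1-\delta$.

THEOREM 3. *Let $R$ be a dependency matrix for updates with overlap $\delta$, and let $\|\cdot\|$ be any matrix norm.*

(i) *If $\|R\|\le1+\delta/(16n)$, then $\tau_{\rm r}(\varepsilon)=O\big(\delta^{-1}n^2\ln(J_n/\delta\varepsilon)\big)$.*

(ii) *If $\|R\|\le1+\delta/(512n^2)$, then $\tau_{\rm s}(\varepsilon)=O\big(\delta^{-1}n\ln(J_n/\delta\varepsilon)\big)$.*

This covers, under the overlap assumption, the equality case left aside in Remark 2 of [9]. Example 2 shows that the order $1/n$ in Theorem 2 and the factor $n^2$ in Theorem 3(i) are best possible.

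1.1. *Methods and scope.* The bound $\gamma\ge1-\lambda(\Gamma)$ comes from expanding the square of the generator. This is the Bochner method [5, 13]. Our contribution is an analysis of near equality in it.

Suppose that $\gamma$ is very small and that the spectral radius is close to 1. Then the slowest eigenfunction is locally almost additive, and the conditional mean of each of its summands is almost a linear function of the neighboring summands. For the matrix $R$, reversibility turns out to allow this only when the interaction graph locally resembles a path or an almost isolated set of at most $\Delta+1$ sites. Softness excludes the first possibility. The second is excluded by a test function estimate, which also gives Theorem 2. That estimate is a discrete relative of the Zhong–Yang bound [16] for manifolds of nonnegative curvature.

To pass from the gap to the mixing times in Theorem 1, we use results of Chen, Liu and Vigoda [7] and of Blanca and Rafid [3]. Theorem 3 exploits the fluctuations of a noncontracting coupling, an idea developed by Bordewich and Dyer [4]. The extra work here is to handle arbitrary norms and systematic scan.

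These are general criteria. For particular models, such as the ferromagnetic Ising model [15], special arguments go further. We have not optimized $K$, and the constant $C(b,\Delta)$ that we obtain is not polynomial in $\Delta$.

**2. Preliminaries.** The sites are $[n]$ and the spins are $[q]$, with $q\ge2$. In mixing time bounds, $n\ge2$ and $0<\varepsilon\le\frac12$. For a function $g$ on $[q]$, let $\operatorname{osc}g=\max g-\min g$.

2.1. *Matrix norms.* Matrix norms are submultiplicative. For a nonnegative matrix $A$, the spectral radius $\lambda(A)$ is monotone in the entries and is at most $\|A\|$; see [12]. Let $\mathbf 1$ be the all 1's column vector, $\mathbf J=\mathbf 1\mathbf 1^{\rm T}$ and $J_n=\|\mathbf J\|$. Since $R^k\mathbf J$ has rank at most one,
$$\mathbf 1^{\rm T}R^k\mathbf 1=\lambda(R^k\mathbf J)\le\|R\|^kJ_n\qquad(k\ge0).\tag{1}$$
In particular, $J_n\ge n$.

2.2. *Glauber dynamics and influences.* We follow the notation of [9]. The configuration $x\to^jc$ is $x$ with the spin at $j$ replaced by $c$. An update at $j$ moves $x\in[q]^n$ to $x\to^jc$ with probability $\mu_j(x,c)$, and is required to preserve $\pi$. We write $\mu_j(x)$ for this distribution and $\mu_j(x)g$ for the mean of $g$ under it. A dependency matrix satisfies
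$$R_{ij}\ge \mathrm{d_{TV}}\big(\mu_j(x),\mu_j(x\to^ic)\big)\qquad\text{for all }x\text{ and }c.$$
The mixing times are taken from the worst initial state. The time $\tau_{\rm r}$ counts updates and $\tau_{\rm s}$ counts complete scans.

Now let $\pi$ be $b$-soft, so that $2\le q\le1/b$. Let $\hat R$ be the least dependency matrix for heat bath updates, and put $S_{ik}=(\hat R_{ik}\hat R_{ki})^{1/2}$.

Fix $i\ne k$ and the spins at all other sites. Let $\nu$ be the conditional law of $(x_i,x_k)$. Its marginal probabilities are at least $b$, and its point probabilities are at least $b^2$. Define
$$Tg=\mathbb E_\nu[g(x_k)\mid x_i],$$
an operator from mean-zero functions of $x_k$ to mean-zero functions of $x_i$. Then $\Gamma_{ik}$ is the maximum of the $L^2(\nu)$ operator norm $\|T\|$ over the fixed spins, and $\Gamma_{ii}=0$.

The *interaction graph* $G$ joins $i$ and $k$ if $\Gamma_{ik}>0$. Thus nonadjacent sites are conditionally independent given the rest. Degrees always refer to $G$. Part (i) of the next lemma is from [14].

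LEMMA 4. *For heat bath updates of a $b$-soft system:*

(i) *$\Gamma\le S$ entrywise, and $\lambda(S)\le\lambda(\hat R)$;*

(ii) *$\hat R_{ik}\le\Gamma_{ik}/\sqrt b$;*

(iii) *$\mathrm{d_{TV}}(\mu_j(x),\mu_j(y))\le1-2b$ for all $x,y$, and hence $S_{ik}\le1-2b$.*

PROOF. The operators $T$ and $T^*$ multiply oscillations by at most $\hat R_{ik}$ and $\hat R_{ki}$. Applying this to a top eigenvector of $T^*T$ gives $\|T\|\le S_{ik}$. Pairing each closed walk with its reverse gives
$$\lambda(S)^{2m}\le\operatorname{tr}S^{2m}\le\operatorname{tr}\hat R^{2m}\le n\lambda(\hat R)^{2m},$$
and (i) follows as $m\to\infty$. If $g$ is a centered indicator, then $\|g\|_\nu\le\frac12$, so $|Tg|\le\Gamma_{ik}/(2\sqrt b)$ pointwise. This gives (ii). Part (iii) holds because every spin has probability at least $b$. $\square$

2.3. *The limits of Theorems 1–3.*

EXAMPLE 1. Take the zero-field ferromagnetic Ising model on a random $\Delta$-regular graph, with $\Delta\ge3$ and $\tanh\beta$ slightly larger than $1/(\Delta-1)$. With high probability, its mixing time is exponential in $n$ [10, 15]. The system is $\frac1{30}$-soft, and $\|\hat R\|_1\le\Delta\tanh\beta$, which is arbitrarily close to $1+1/(\Delta-1)$.

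EXAMPLE 2. Use spins $0,1$, and let $|x|$ be the number of 1's. Let $p(m)$ be $m/(n-1)$ truncated to $[\frac14,\frac34]$, and let
$$\pi(x)\propto\prod_{m<|x|}\frac{p(m)}{1-p(m)}.$$
A heat bath update produces a 1 with probability $p(m)$ when there are $m$ other 1's. So $b=\frac14$ and $\delta=\frac12$, and $R=(\mathbf J-I)/(n-1)$ is a dependency matrix with $\|R\|_1=1$.

Let $n$ be large. Under random updates, $|x|$ is a martingale with increments at most 1 while it lies in $(0.5n,0.7n)$. Started at $\lfloor0.6n\rfloor$, it stays there for $\Omega(n^2)$ steps with probability at least $0.8$. By symmetry, $\pi(|x|>n/2)\le\frac12$. Thus $\tau_{\rm r}(\frac14)=\Omega(n^2)$.

Also, $\pi(|x|=k)$ is proportional to $1/(k(n-k))$ in the untruncated range and is of no larger order outside it. So $|x|$ has variance $\Omega(n^2)$. Using it as a test function gives $\gamma=O(1/n)$.

EXAMPLE 3. Let $\pi$ be uniform on nondecreasing 0–1 sequences, with boundary values $x_0=0$ and $x_{n+1}=1$. The heat bath update copies a uniformly chosen neighbor on the path, so $\|R\|_1\le1$. The position of the jump performs a random walk which moves once in $\Theta(n)$ steps, and the mixing time is $\Omega(n^3)$. Hence neither softness in Theorem 1 nor overlap in Theorem 3 can simply be omitted.

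**3. Mixing conditions beyond the threshold.** In this section, $\pi$ is $b$-soft and the updates are heat bath. The matrix $M$ is either $\Gamma$ or $S$. Expectations, inner products and norms of functions refer to $\pi$ unless indicated otherwise.

3.1. *Slack in the eigenvalue bound.* The update at $i$ is an orthogonal projection $P_i$. Let $Q_i=I-P_i$, and let $L_\Lambda=\sum_{i\in\Lambda}Q_i$ for $\Lambda\subseteq[n]$. Then $\gamma$ is the least positive eigenvalue of $L_{[n]}$. Fix a corresponding eigenfunction $f$, and define
$$f_i^x(c)=f(x\to^ic),\qquad v_i(x)=\operatorname{Var}_{\mu_i(x)}f_i^x,\qquad u_i^2=\|Q_if\|^2=\mathbb Ev_i.$$
Here $u_i\ge0$. Write $u(\Lambda)^2=\sum_{i\in\Lambda}u_i^2$, and scale $f$ so that $u([n])=1$. Softness gives
$$4v_i(x)\le(\operatorname{osc}f_i^x)^2\le2v_i(x)/b,\tag{2}$$
and the eigenvalue equation gives
$$\sum_{k=1}^n\langle Q_if,Q_kf\rangle=\gamma u_i^2.\tag{3}$$

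For $i\ne k$, define the *slack* $s_{ik}=\langle Q_if,Q_kf\rangle+M_{ik}u_iu_k$. Summing (3) over $i$,
$$\sum_{i\ne k}s_{ik}=\gamma-1+u^{\rm T}Mu\le\gamma-1+\lambda(M).\tag{4}$$
We will show that the slack controls the following two errors:
$$h_{ik}(x)=\max_{c,c'}\operatorname{osc}\big(f_i^{x\to^kc}-f_i^{x\to^kc'}\big),$$
$$d_{ik}(x)=\frac1{u_i+u_k}\operatorname{osc}_c\Big(u_i\,\mu_k(x\to^ic)f_k^x-M_{ik}u_kf_i^x(c)\Big).$$
We set $d_{ik}=0$ if $u_iu_k=0$. The first error is the largest mixed second difference of $f$ at $i$ and $k$. The second measures the failure of a linear regression.

LEMMA 5. *Let $i\ne k$.*

(i) *If $t$ is a positive function which does not depend on $x_i$ or $x_k$, then*
$$-\langle Q_if,Q_kf\rangle\le\tfrac12M_{ik}\,\mathbb E[tv_k+v_i/t].$$

(ii) *We have $s_{ik}\ge0$, $\mathbb Eh_{ik}^2\le4s_{ik}/b^2$ and $\mathbb Ed_{ik}^2\le10s_{ik}/b^2$.*

PROOF. If $u_iu_k=0$, then $f$ does not depend on one of the two spins, and all the claims are trivial. Otherwise, fix the spins off $\{i,k\}$ and write
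$$f=\text{const}+g(x_i)+g'(x_k)+f^\perp.$$
Here $g$ and $g'$ have mean zero, and $f^\perp$ is orthogonal in $L^2(\nu)$ to every function of a single spin. Then
$$Q_if=g-T^*g+f^\perp,\qquad Q_kf=g'-Tg'+f^\perp.$$
Put $a=(I-TT^*)^{1/2}g/u_i$ and $a'=(I-T^*T)^{1/2}g'/u_k$. Since $T(I-T^*T)^{1/2}=(I-TT^*)^{1/2}T$, expansion gives
$$\langle Q_if,Q_kf\rangle_\nu=\|f^\perp\|_\nu^2-\langle(I-TT^*)g,Tg'\rangle_\nu=\|f^\perp\|_\nu^2-u_iu_k\langle a,Ta'\rangle_\nu.$$
Also $u_i^2\|a\|_\nu^2\le\mathbb E_\nu v_i$ and $u_k^2\|a'\|_\nu^2\le\mathbb E_\nu v_k$. Part (i) follows from $\|T\|\le M_{ik}$ and the arithmetic–geometric mean inequality.

For (ii), let
$$F=\tfrac12M_{ik}(\|a\|_\nu^2+\|a'\|_\nu^2)-\langle a,Ta'\rangle_\nu\ge0.$$
Averaging over the fixed spins, we have $\mathbb E\|a\|_\nu^2\le1$ and $\mathbb E\|a'\|_\nu^2\le1$. Hence
$$s_{ik}\ge\mathbb E\|f^\perp\|_\nu^2+u_iu_k\,\mathbb EF.\tag{5}$$
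The mixed differences of $f$ are those of $f^\perp$. So $h_{ik}\le2\|f^\perp\|_\nu/b$, which proves the bound on $h_{ik}$.

Next, $I-TT^*\succeq2bI$ by Lemma 4. Thus
$$2b\,\|M_{ik}g/u_i-Tg'/u_k\|_\nu^2\le\|M_{ik}a-Ta'\|_\nu^2\le2M_{ik}F\le2F.$$
Up to constants, $f_i^x$ and $f_k^x$ differ from $g$ and $g'$ by sections of $f^\perp$. Therefore
$$(u_i+u_k)d_{ik}\le\frac2bu_iu_k\sqrt F+\frac2b(u_i+u_k)\|f^\perp\|_\nu.$$
Square this and average, using (5) and $4u_iu_k\le(u_i+u_k)^2$. $\square$

The inequalities $s_{ik}\ge0$ and (4) recover the known bound $\gamma\ge1-\lambda(\Gamma)$.

3.2. *Small sets of sites.* The next lemma says that an almost additive function cannot relax very slowly on a small set.

LEMMA 6. *For every $\Lambda\subseteq[n]$,*
$$u(\Lambda)^2\le|\Lambda|\Big(\frac4b\|L_\Lambda f\|^2+\frac2{b^2}\sum_{i,k\in\Lambda,\ i\ne k}s_{ik}\Big).$$

PROOF. Let $g_k(x)=f(x)-f(x\to^k1)$. Then $Q_kg_k=Q_kf$, and $\|g_k\|\le\sqrt{2/b}\,u_k$ by (2). For $i\ne k$, we have $\|Q_ig_k\|\le\frac12\|h_{ik}\|$. With all indices in $\Lambda$,
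$$u(\Lambda)^2=\Big\langle L_\Lambda f,\sum_kg_k\Big\rangle-\sum_{i\ne k}\langle Q_if,Q_ig_k\rangle.$$
By Cauchy–Schwarz, the right side is at most
$$\sqrt{|\Lambda|}\,u(\Lambda)\bigg(\sqrt{2/b}\,\|L_\Lambda f\|+\frac12\Big(\sum_{i\ne k}\mathbb Eh_{ik}^2\Big)^{1/2}\bigg).$$
Cancel $u(\Lambda)$, square, and apply Lemma 5(ii). $\square$

This is already enough for the bound with unrestricted degree.

PROOF OF THEOREM 2. Take $M=\Gamma$ and $\Lambda=[n]$, so that $\|L_\Lambda f\|^2=\gamma$. Lemma 6 and (4) give
$$b^2/n\le4b\gamma+2(\gamma-1+\lambda(\Gamma))\le4\gamma+2(\lambda(\Gamma)-1).\qquad\square$$

3.3. *Local linearity.* We turn to Theorem 1, and distinguish two cases.

- *Case A:* hypothesis (i) holds and $M=S$, or hypothesis (ii) holds and $M=\Gamma$. Put $r=4$.
- *Case B:* hypothesis (iii) holds and $M=\Gamma$. Put $r=4\Delta$.

Let $N=(\Delta/b)^r\ge2$. In both cases, $\eta=N^{-K/4}$ and $\lambda(M)\le1+\eta$. Until the end of Section 3.5, we suppose for a contradiction that $\gamma<\eta$.

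The notation $O(\cdot)$ will hide only absolute constants which do not depend on $K$. A quantity is *negligible* if its absolute value is at most $N^{O(1)}\eta^{1/4}$. We write $A\approx B$ if $A-B$ is negligible, and $A\lesssim B$ if $A$ is at most $B$ plus a negligible quantity. Only finitely many exponents occur in the argument. So we may take $K$ large enough that each negligible quantity is smaller than any quantity $N^{-O(1)}$ with which it is compared.

By (4), the total slack is at most $2\eta$. Let $e_i=\sum_{k\ne i}(h_{ik}^2+d_{ik}^2)$. Then
$$\sum_i\mathbb Ee_i\le28\eta/b^2,\qquad\|Mu-u\|_2^2\le18\eta.\tag{6}$$
The first bound is Lemma 5(ii). For the second, $H=(1+\eta)I-M$ satisfies $0\preceq H\preceq4I$, and $u^{\rm T}Hu\le2\eta$ by (4). Hence $\|Hu\|_2^2\le8\eta$.

Let $B(j)$ be the ball of radius 2 about $j$ in $G$. Let $Y_j(x)$ be the set of configurations which differ from $x$ at no more than $r$ sites, all in $B(j)$. Call the pair $(j,x)$ *good* if $v_j(x)>0$ and
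$$\sum_{i\in B(j)}\big((Mu)_i-u_i\big)^2\le\sqrt\eta\,u_j^2,\qquad\sum_{i\in B(j)}\sum_{y\in Y_j(x)}e_i(y)\le\sqrt\eta\,v_j(x).\tag{7}$$

LEMMA 7. *The sum of $\pi(x)v_j(x)$ over all pairs which are not good is negligible.*

PROOF. Each site lies in at most $1+\Delta^2$ of the balls. By (6), pairs violating the first condition contribute at most $18(1+\Delta^2)\sqrt\eta$.

The relation $y\in Y_j(x)$ is symmetric and implies $\pi(x)\le b^{-r}\pi(y)$. Also $|Y_j(x)|\le(q(1+\Delta^2))^r=N^{O(1)}$. So pairs violating the second condition contribute at most $\eta^{-1/2}N^{O(1)}\sum_i\mathbb Ee_i$, which is negligible by (6). $\square$

We need two thresholds. Let
$$\theta=\frac b{20\Delta^2},\qquad\kappa=c_0b^4,\qquad\theta_*=\kappa^2\theta^3,$$
where the absolute constant $c_0\in(0,1]$ will be fixed in Lemma 9. An edge $ik$ is *strong* if $M_{ik}\ge\theta$, and *visible* if $M_{ik}\ge\theta_*$.

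Given a good pair $(j,x)$, call a site *near* if it is joined to $j$ by a path of at most two visible edges. For near sites $i\ne k$ and $y\in Y_j(x)$, put
$$\psi_i^y=\frac{u_jf_i^y}{u_i\sqrt{v_j(x)}},\qquad o_i=\operatorname{osc}\psi_i^x,\qquad\varphi_i=\frac{\psi_i^x-\min\psi_i^x}{o_i},\qquad\alpha_{ik}=M_{ik}\frac{o_i}{o_k}.$$
The next lemma shows that the denominators are nonzero. For each near $i$, fix a *bottom* spin with $\varphi_i=0$ and a *top* spin with $\varphi_i=1$.

LEMMA 8. *Let $(j,x)$ be good and let $y\in Y_j(x)$. For near $i$, both $u_i/u_j$ and $o_i$ lie between $N^{-O(1)}$ and $N^{O(1)}$, and $\operatorname{osc}(\psi_i^y-\psi_i^x)\approx0$. For every visible edge $ik$ between near sites:*

(i) *$\operatorname{osc}_c\big(\mu_k(y\to^ic)\varphi_k-\alpha_{ik}\varphi_i(c)\big)\approx0$;*

(ii) *$\alpha_{ik}\lesssim\hat R_{ik}$ and $\sqrt b\lesssim o_i/o_k\lesssim1/\sqrt b$;*

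(iii) *in Case A, $\mathrm{d_{TV}}\big(\mu_k(y\to^ic),\mu_k(y\to^ic')\big)\lesssim\alpha_{ik}$ for all $c,c'$.*

PROOF. On a visible edge $ik$ between near sites, (7) gives $u_k\ge\theta_*u_i-\eta^{1/4}u_j$. The same holds with $i$ and $k$ exchanged. Following at most two edges from $j$ gives the bounds on $u_i/u_j$.

Move from $x$ to $y$ one site at a time. By (7), each change alters $f_i$ by a function of oscillation at most $\eta^{1/4}\sqrt{v_j(x)}$. Hence $\operatorname{osc}(\psi_i^y-\psi_i^x)\approx0$. Together with the bound on $d_{ik}(y)$ in (7), this yields
$$\operatorname{osc}_c\big(\mu_k(y\to^ic)\psi_k^x-M_{ik}\psi_i^x(c)\big)\approx0.\tag{8}$$
By Lemma 4, it follows that
$$M_{ik}o_i\lesssim\hat R_{ik}o_k\le M_{ik}o_k/\sqrt b.$$
Thus $o_i\lesssim o_k/\sqrt b$, and likewise $o_k\lesssim o_i/\sqrt b$. Since $2\le o_j\le\sqrt{2/b}$ by (2), we obtain the bounds on $o_i$, and then (ii). Dividing (8) by $o_k$ gives (i).

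If $q=2$, then $\varphi_k$ is the indicator of one spin, and (iii) follows from (i). If $M=S$, then $\alpha_{ik}\alpha_{ki}=\hat R_{ik}\hat R_{ki}$. Since $N^{-O(1)}\le\alpha_{ki}\lesssim\hat R_{ki}$, we get $\hat R_{ik}\lesssim\alpha_{ik}$, which implies (iii). $\square$

One consequence is immediate. Suppose that $(j,x)$ is good and that $j$ has at most $r$ strong neighbors. Put them all at their bottom spins, and then raise them to their top spins one at a time. Each configuration visited lies in $Y_j(x)$. By Lemma 8(i), the mean of $\varphi_j$ increases by $\sum_i\alpha_{ij}$, up to a negligible error. Lemma 4(iii) now gives
$$\sum_{i:\ ij\text{ strong}}\alpha_{ij}\ \lesssim\ 1-2b.\tag{9}$$
In Case B, this applies to every good pair. In Case A, we must first bound the number of strong neighbors.

3.4. *Linearity forces triangles.* The following lemma is the source of the polynomial margin.

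LEMMA 9. *In Case A, let $(j,x)$ be good. Let $i,k,l,p$ be distinct near sites such that $ik$, $lk$ and $pk$ are visible. If $c_0$ is a small enough absolute constant, then*
$$M_{il}\ge\kappa M_{lk}M_{pk}.$$

PROOF. Write $\alpha=\alpha_{ik}$, $\beta=\alpha_{ki}$ and $\zeta=\hat R_{li}$. By Lemmas 4 and 8(ii),
$$\alpha,\beta\le1,\qquad\alpha/\beta\le4/b,\qquad1-\alpha\beta=1-M_{ik}^2\ge2b.$$

For $\sigma,\tau\in\{0,1\}$, give $l$ its bottom spin if $\sigma=0$ and its top spin if $\sigma=1$. Set the spin at $p$ according to $\tau$ in the same way. Keep the spins off $\{i,k,l,p\}$ as in $x$, and draw the spins at $i$ and $k$ from their conditional law. All the resulting configurations lie in $Y_j(x)$.

Let $X$ and $Z$ be the random values of $\varphi_i$ and $\varphi_k$. By Lemma 8(i), there are constants $A$ and $B_{\sigma\tau}$ such that
$$\begin{aligned}\mathbb E[Z\mid\text{spin at }i]&\approx\alpha X+A+\sigma\alpha_{lk}+\tau\alpha_{pk},\\ \mathbb E[X\mid\text{spin at }k]&\approx\beta Z+B_{\sigma\tau}.\end{aligned}\tag{10}$$
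The definition of $\zeta$ gives $|B_{1\tau}-B_{0\tau}|\lesssim\zeta$. Computing $\operatorname{Cov}(X,Z)$ from each line of (10), we find
$$\alpha\operatorname{Var}X\approx\beta\operatorname{Var}Z.\tag{11}$$

Fix $\tau$. Let $m_\sigma=\mathbb EX$ and $m'_\sigma=\mathbb EZ$, and let $\partial$ denote the value at $\sigma=1$ minus the value at $\sigma=0$. By (10),
$$\partial m'\approx\alpha\,\partial m+\alpha_{lk},\qquad\partial m\approx\beta\,\partial m'+O(\zeta).$$
With $\omega=\alpha_{lk}/(1-\alpha\beta)$, this gives
$$\partial m'\approx\omega+O(\zeta/b),\qquad\partial m\approx\beta\omega+O(\zeta/b).\tag{12}$$

Let $D$ be the total variation distance between the marginal laws of the spin at $i$ for $\sigma=0$ and $\sigma=1$. Define $D'$ likewise for $k$. Each marginal is obtained by applying the update kernel to the other. So Lemma 8(iii) gives $D'\lesssim\alpha D+\alpha_{lk}$ and $D\lesssim\beta D'+\zeta$. Hence
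$$D'\lesssim\omega+O(\zeta/b),\qquad D\lesssim\beta\omega+O(\zeta/b).\tag{13}$$

Write the difference of the two marginals at $i$ as $\chi_+-\chi_-$, where $\chi_\pm$ are nonnegative measures of mass $D$. Since $0\le\varphi_i\le1$,
$$\big|\partial\,\mathbb E[X(1-X)]\big|\le\chi_+(1-\varphi_i)+\chi_-(\varphi_i)=D-\partial m\lesssim O(\zeta/b),$$
by (12) and (13). The same bound holds for $Z$. Now $\operatorname{Var}X=m_\sigma(1-m_\sigma)-\mathbb E[X(1-X)]$, and similarly for $Z$. Therefore
$$\begin{aligned}\partial\operatorname{Var}X&\approx\beta\omega(1-m_0-m_1)+O(\zeta/b),\\ \partial\operatorname{Var}Z&\approx\omega(1-m'_0-m'_1)+O(\zeta/b).\end{aligned}$$
Substitute these into (11), and divide by $\beta\omega\ge N^{-O(1)}$. We obtain
$$\alpha(1-m_0-m_1)-(1-m'_0-m'_1)\approx O\Big(\frac\zeta{b^2\alpha_{lk}}\Big).$$
By the first line of (10), the left side is $\approx\alpha-1+2A+\alpha_{lk}+2\tau\alpha_{pk}$. Subtracting the estimate for $\tau=0$ from that for $\tau=1$ gives
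$$\alpha_{lk}\alpha_{pk}\lesssim O(\zeta/b^2).$$

Finally, $\alpha_{lk}\alpha_{pk}\ge\frac b4M_{lk}M_{pk}\ge N^{-O(1)}$, so the negligible term can be absorbed at the cost of a factor 2. Since $\zeta\le M_{il}/\sqrt b$, we conclude that $M_{lk}M_{pk}=O(M_{il}/b^4)$. The constants multiplying $\zeta$ in this proof do not depend on $\theta_*$. So $c_0$ can be fixed first, and $K$ afterwards. $\square$

Call a component of the graph of strong edges *large* if it has more than $\Delta+1$ sites, and *small* otherwise.

COROLLARY 10. *In Case A, if $(j,x)$ is good and $j$ lies in a large component, then $j$ has at most two strong neighbors.*

PROOF. Suppose that $j$ has at least three. Let $\Lambda$ consist of $j$ and its visible neighbors. Since $|\Lambda|\le\Delta+1$, there is a strong edge $kl$ with $k\in\Lambda$ and $l\notin\Lambda$. Strong edges are visible, so $k\ne j$. Choose distinct strong neighbors $p,p'$ of $j$ other than $k$. All these sites are near.

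Lemma 9, applied to the quadruple $(k,j,p,p')$, gives $M_{kp}\ge\kappa\theta^2$. Thus $kp$ is visible. Applied to $(j,k,l,p)$, it then gives $M_{jl}\ge\kappa^2\theta^3=\theta_*$. This contradicts $l\notin\Lambda$. $\square$

3.5. *The spectral gap.* We now combine the local estimates.

LEMMA 11. *Under any of the hypotheses of Theorem 1, $\gamma\ge\eta$.*

PROOF. Suppose, as above, that $\gamma<\eta$. Let $W$ be the union of the large components in Case A, and let $W=[n]$ in Case B. Then (9) holds for every good pair $(j,x)$ with $j\in W$. By the degree bound,
$$\sum_{i,k:\ M_{ik}<\theta}M_{ik}u_iu_k\le\theta\Delta.\tag{14}$$
We show that both $W$ and its complement carry less than half of the weight $u([n])^2=1$.

For a strong edge $ij$ and any configuration $x$, let $y$ be $x$ with the spins at $i$ and $j$ reset to 1. Let $t_{ij}(x)$ be
$$\frac{u_j\operatorname{osc}f_i^y}{u_i\operatorname{osc}f_j^y}$$
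truncated to $[\sqrt b/2,\,2/\sqrt b]$. If the numerator or denominator vanishes, put $t_{ij}(x)=1$. Then $t_{ij}$ does not depend on $x_i$ or $x_j$, and $t_{ij}t_{ji}=1$. If $(j,x)$ is good, Lemma 8 gives $M_{ij}t_{ij}(x)\approx\alpha_{ij}$.

Sum (3) over $W$. Apply Lemma 5(i) to the strong edges, none of which leaves $W$. For the other pairs, use $s_{ik}\ge0$ and (14). This gives
$$(1-\gamma)u(W)^2\le\theta\Delta+\sum_{j\in W}\mathbb E\Big[v_j\sum_{i:\ ij\text{ strong}}M_{ij}t_{ij}\Big].$$
The inner sum is $\lesssim1-2b$ for good pairs, by (9), and is always at most $2\Delta/\sqrt b$. By Lemma 7, the right side is $\lesssim\theta\Delta+(1-2b)u(W)^2$. Thus
$$u(W)^2\lesssim\frac{\theta\Delta}{2b}\le\frac1{40}.$$
In Case B, this is already a contradiction.

In Case A, let $\Lambda$ be a small component. By (3) and $s_{ik}\ge0$,
$$\|L_\Lambda f\|^2\le\gamma u(\Lambda)^2+\sum_{i\in\Lambda,\ k\notin\Lambda}M_{ik}u_iu_k.$$
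The sum of this over all small components is at most $\gamma+\theta\Delta$, by (14). Since $|\Lambda|\le2\Delta$ and the total slack is negligible, Lemma 6 gives
$$1-u(W)^2\lesssim8\Delta^2\theta/b=\tfrac25.$$
Adding the two bounds gives $1\lesssim\frac{17}{40}$, a contradiction. $\square$

3.6. *From the gap to mixing times.* For $g\ge0$, let $\operatorname{Ent}g=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$. Let $\operatorname{Ent}_\Lambda g$ be the corresponding entropy conditional on the spins off $\Lambda$. We say that $\pi$ has *approximate tensorization* with constant $C_1$ if
$$\operatorname{Ent}g\le C_1\sum_i\mathbb E\operatorname{Ent}_{\{i\}}g\qquad\text{for all }g\ge0.\tag{15}$$
It is *$a$-spectrally independent* [1] if, after conditioning on any set of spins,
$$\operatorname{Var}\sum_ig_i(x_i)\le(1+a)\sum_i\operatorname{Var}g_i(x_i)$$
for all functions $g_i$. This is the variational form of the usual eigenvalue definition.

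We use the following two results, specialized to soft distributions. Neither requires pairwise interactions.

THEOREM 12 (Chen, Liu and Vigoda [7], Section 2). *For $a,b>0$ and $\vartheta\in(0,1)$, there are $n_0$ and $C_0$ with the following property. If $n\ge n_0$ and $\pi$ is a $b$-soft, $a$-spectrally independent distribution on $[q]^n$, then, for all $g\ge0$, $\operatorname{Ent}g$ is at most $C_0$ times the average of $\mathbb E\operatorname{Ent}_\Lambda g$ over the sets $\Lambda$ of size $\lceil\vartheta n\rceil$.*

THEOREM 13 (Blanca and Rafid [3], Theorem 1.7). *Suppose that $\pi$ is $b$-soft and satisfies (15), and that each $P_i$ commutes with all but at most $\Delta$ of the others. Then, for every scan order, $\tau_{\rm s}(\frac14)\le C_2\ln n$, where $C_2$ depends only on $C_1$, $b$ and $\Delta$.*

PROOF OF THEOREM 1. The bound on $\gamma$ is Lemma 11. Conditioning on a set of spins preserves softness and does not increase the remaining entries of $\hat R$ or $\Gamma$. So Lemma 11 applies to every conditional system. Applying the Poincaré inequality to $\sum_ig_i(x_i)$ shows that $\pi$ is $\eta^{-1}$-spectrally independent.

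We deduce (15) by the argument of [7]. A conditional law on $k$ sites has all its probabilities in $[b^k,1]$. By the Holley–Stroock comparison with the uniform law, it satisfies (15) with constant $b^{-k}$. This deals with bounded $n$.

For larger $n$, apply Theorem 12 with $\vartheta=b/(4e\Delta)$. Since $\pi$ is positive, its conditional law on $\Lambda$ is a product over the components of $G[\Lambda]$. Hence
$$\mathbb E\operatorname{Ent}_\Lambda g\le\sum_{i\in\Lambda}b^{-k_i}\,\mathbb E\operatorname{Ent}_{\{i\}}g,$$
where $k_i$ is the size of the component containing $i$. At most $(e\Delta)^k$ connected sets of size $k$ contain $i$. So, for uniformly random $\Lambda$ and $n\ge1/\vartheta$,
$$\Pr(i\in\Lambda,\ k_i=k)\le(2e\Delta\vartheta)^k=(b/2)^k.$$
Averaging proves (15) with $C_1=C_1(b,\Delta)$.

By (15) and convexity, each random update multiplies relative entropy with respect to $\pi$ by at most $1-1/(C_1n)$. The initial relative entropy is at most $n\ln(1/b)$. Pinsker's inequality gives the bound on $\tau_{\rm r}$.

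Updates at nonadjacent sites commute. So Theorem 13 and the standard inequality $\tau_{\rm s}(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil\tau_{\rm s}(\frac14)$ give the bound on $\tau_{\rm s}$. $\square$

REMARK 1. For fixed small $b$, Theorem 1 and Example 1 place the best margin in (i) between orders $\Delta^{-K}$ and $\Delta^{-1}$. We do not determine its exponent. Nor do we know whether the margin in (iii) can be made polynomial when $q>2$.

**4. Path coupling in the equality case.** Here the updates are arbitrary, with overlap $\delta$. Couple two copies of the chain by updating the same site in both, using a maximal coupling of the new spins. Start one copy from $\pi$. Let $\xi$ be the 0–1 row vector of disagreements. By the triangle inequality, an update at $j$ leaves a disagreement there with probability
$$p_j\le\min\{1-\delta,\,(\xi R)_j\}.\tag{16}$$

We choose a column vector $w\ge\mathbf 1$ and put $d=\xi w$. The mean of $d$ need not decrease, but we will show that the mean of $\sqrt d$ does. This suffices, since the copies differ with probability at most $\mathbb E\sqrt d$.

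4.1. *Random update.*

PROOF OF THEOREM 3(i). Let $\rho=1+\delta/(8n)$ and $w=\sum_{k\ge0}\rho^{-k}R^k\mathbf 1$. Then $Rw\le\rho w$, and $\mathbf 1^{\rm T}w\le18nJ_n/\delta$ by (1).

Suppose that $d>0$, and let $d'$ be the distance after one step. By (16), $\mathbb Ed'\le(1+(\rho-1)/n)d$. For each disagreeing site $j$, the step removes that disagreement with probability at least $\delta/n$. Now $\sqrt{1+z}\le1+z/2$ for $z\ge-1$, and we may subtract $z^2/8$ from the right side when $z\le0$. Since $\sum_j\xi_jw_j^2\ge d^2/n$,
$$\frac{\mathbb E\sqrt{d'}}{\sqrt d}\le1+\frac{\rho-1}{2n}-\frac\delta{8n}\sum_j\frac{\xi_jw_j^2}{d^2}\le1-\frac\delta{16n^2}.$$
After $t$ steps, the distance from stationarity is therefore at most $(18nJ_n/\delta)^{1/2}e^{-\delta t/(16n^2)}$. The result follows, since $J_n\ge n$. $\square$

4.2. *Systematic scan.* Label the sites in scan order. As in [9], let $R_j$ be the identity matrix with its $j$th column replaced by that of $R$, and let $\vec R=R_1R_2\cdots R_n$.

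LEMMA 14. *For all $t\ge0$, we have $\vec R^{\,t}\le\sum_{k=0}^{nt}R^k$ entrywise.*

PROOF. Expand an entry of the product of the $nt$ factors. The factor $R_j$ either retains an index $i\ne j$, with weight 1, or moves the current index $i$ to $j$, with weight $R_{ij}$. A move with $i=j$ is allowed. The moves form a walk of length at most $nt$.

The index $i$ cannot be retained through $R_i$. So each move occurs within $n$ factors of the preceding move, or of the start. Each $R_j$ occurs only once among $n$ consecutive factors. Thus the walk determines the term of the expansion. $\square$

PROOF OF THEOREM 3(ii). Let $\rho=1+\delta/(128n)$ and $w=\sum_{t\ge0}\rho^{-t}\vec R^{\,t}\mathbf 1$. Lemma 14 and (1) give
$$\mathbf 1^{\rm T}\vec R^{\,t}\mathbf 1\le(nt+1)\big(1+\delta/(256n)\big)^tJ_n.$$
Hence $\mathbf 1^{\rm T}w=O(n^3J_n/\delta^2)$, and $\vec Rw\le\rho w$.

Consider one scan from a fixed pair of states. For $0\le j\le n$, let $\xi^{(j)}$ be the disagreement vector after $j$ updates, and put
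$$w^{(j)}=R_{j+1}\cdots R_nw,\qquad d_j=\xi^{(j)}w^{(j)}.$$
Then $d_0\le\rho d$, and $d_n$ is the distance at the end of the scan. By (16), $(d_j)$ is a nonnegative supermartingale. We may assume that $d_0>0$, since otherwise $d_n=0$.

Conditional on the first $j-1$ updates, $d_j=A+B\xi_j^{(j)}$, where $A\ge0$ and $B=w_j^{(j)}\ge w_j$. Here $\xi_j^{(j)}$ is Bernoulli with mean $p_j\le1-\delta$, and $A+p_jB\le d_{j-1}$. Strong concavity of the square root on $[A,A+B]$ bounds the conditional mean of $\sqrt{d_j}$ by
$$\sqrt{d_{j-1}}-\frac{\delta p_jB^2}{8(A+B)^{3/2}}.$$

Let $d_*=\max_jd_j$. Site $j$ is not updated again during the scan, so $\sum_j\xi_j^{(j)}w_j^2\ge d_n^2/n$. Summing over $j$ gives
$$\mathbb E\sqrt{d_n}\le\sqrt{d_0}-\frac\delta{8n}\,\mathbb E\frac{d_n^2}{d_*^{3/2}}.\tag{17}$$
The maximal inequality $\Pr(d_*\ge a)\le d_0/a$ implies $\mathbb E\sqrt{d_*}\le2\sqrt{d_0}$. By Hölder's inequality,
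$$\big(\mathbb E\sqrt{d_n}\big)^4\le\big(\mathbb E\sqrt{d_*}\big)^3\,\mathbb E\frac{d_n^2}{d_*^{3/2}}\le8d_0^{3/2}\,\mathbb E\frac{d_n^2}{d_*^{3/2}}.$$

Put $z=\mathbb E\sqrt{d_n}/\sqrt{d_0}$. Then (17) gives $z\le1-\delta z^4/(64n)$. Whether or not $z^4\ge\frac12$, it follows that $z\le1-\delta/(128n)$. Therefore
$$\mathbb E\sqrt{d_n}\le z\sqrt{\rho d}\le\Big(1-\frac\delta{256n}\Big)\sqrt d.$$
Iterating from $d\le\mathbf 1^{\rm T}w$ completes the proof. $\square$
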